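# Inverse optimal input-to-state stabilization of nonlinear homogeneous systems with one additional integrator: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers inverse optimal gain assignment with an output penalty for continuous control-affine homogeneous systems whose control and disturbance fields share a negative degree and whose output has the matching degree. Lu, Lyu and Yu solved this problem when the disturbance-free system has a homogeneous stabilizer. We remove the homogeneity requirement on the stabilizer. If a continuous compensator of order $q\ge0$ stabilizes the disturbance-free system, even locally, then a continuous compensator of order $q+1$ solves the problem globally. The control and output weights can be any constant positive definite matrices, and the closed loop is input-to-state stable and finite-gain $L_p$ stable for every $p\in[1,\infty]$. Conversely, solvability implies stabilizability by dynamic feedback, so the two properties are equivalent among compensators of finite order. No additional state is needed when the stabilizer is homogeneous under a discrete group of dilations. For systems with merely continuous data, the additional state cannot always be omitted.

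## 1. Introduction

Optimal design for a nonlinear system with disturbances leads to a Hamilton–Jacobi–Isaacs (HJI) equation, which can rarely be solved. Inverse optimal design starts instead from a control Lyapunov function (CLF) and produces a controller together with a meaningful cost that it minimizes [1]. Krstic and Li [2] related this approach to input-to-state stability (ISS). Recent work lets the designer choose the control penalty in the disturbance-free case, once a CLF is given [3].

Lu, Lyu and Yu [4] added an output penalty to the cost of [2] and obtained finite-gain $L_2$ stability along with ISS. Their main theorem [4, Theorem 2] solves this problem for a single-input homogeneous system whose disturbance-free part is stabilizable by a *homogeneous* feedback. Homogeneity of the stabilizer or of the CLF also underlies Hong's $H_\infty$ design [5], the inverse optimal design in [6], and the ISS criteria in [7].

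This hypothesis is restrictive. Sepulchre and Aeyels [8] showed that a stabilizable homogeneous system may have no continuous homogeneous stabilizer. Grüne [9] recovered homogeneous stabilizers from asymptotic controllability, but they may be discontinuous and are implemented by sampling. An arbitrary continuous stabilizer gives no estimate that is uniform across scales, and a local one gives no estimate for large states. Both are needed for global ISS with a finite gain.

We show that one additional controller state supplies these estimates. The argument uses discrete homogeneity, that is, invariance under the powers of a single dilation, which Zhou, Polyakov, Zheng and Nagahara [10] studied for quantized control. For the class of systems in Section 2.2, which contains that of [4], the contributions are as follows.

- A discretely homogeneous CLF gives a static inverse optimal controller with prescribed constant weights, ISS, and finite $L_p$ gains (Theorem 1). This includes [4, Theorem 2] and covers polynomial systems that it excludes (Example 1).
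- Every continuously stabilizable system acquires such a CLF after one integrator is appended (Lemma 4). Consequently, the inverse optimal problem is solvable by dynamic feedback **if and only if** the disturbance-free system is locally stabilizable by continuous dynamic feedback (Theorem 2). This is the main result.

Example 1 also shows that discrete homogeneity cannot be replaced by homogeneity, whatever the order of the controller. Example 2, whose data are merely continuous, shows that the increase of the order by one can be necessary.

**Notations.** The Euclidean norm is $|\cdot|$, and the $L_p$ norm on $[0,\infty)$ is $\|\cdot\|_p$. We write $L_FV=\frac{\partial V}{\partial x}F$, applied columnwise to matrices. The classes $K$, $K_\infty$ and $KL$ have their usual meaning. Solutions need not be unique, and every stability statement concerns all of them. We fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\chi'>0$ on $(1,2)$.

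## 2. Preliminaries

### 2.1 Homogeneous properties

Fix weights $r_1,\dots,r_n>0$ and set
$$\Delta_\varepsilon x=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n),\qquad \Gamma(x)=\sum_i|x_i|^{1/r_i}.$$

**Definition 1.** A function $\psi$, or a vector field $F$, is *homogeneous of degree $\mu$* if
$$\psi(\Delta_\varepsilon x)=\varepsilon^\mu\psi(x),\qquad\text{respectively}\qquad F(\Delta_\varepsilon x)=\varepsilon^\mu\Delta_\varepsilon F(x),$$
for all $\varepsilon>0$. Given $\lambda>1$, it is *$\lambda$-homogeneous* if this holds for $\varepsilon=\lambda^j$, $j\in\mathbb Z$. It is *discretely homogeneous* if it is $\lambda$-homogeneous for some $\lambda>1$.

Degrees add under Lie differentiation. The images of the compact annulus $\mathcal A_\lambda=\{1\le\Gamma\le\lambda\}$ under the maps $\Delta_{\lambda^j}$ cover $\mathbb R^n\setminus\{0\}$. This gives the following bounds; see also [10].

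**Lemma 1.** Let $\psi$ be continuous on $\mathbb R^n\setminus\{0\}$ and $\lambda$-homogeneous of degree $\mu$. Then $|\psi|\le C\Gamma^\mu$ for some $C$. If $\psi>0$ on $\mathcal A_\lambda$, then also $\psi\ge c\Gamma^\mu$ for some $c>0$.

### 2.2 Stability and stabilization concepts

Consider the system
$$\Sigma:\qquad \dot x=f(x)+G_1(x)u+G_2(x)w,\qquad y=h(x)+du,\tag{1}$$
where $x\in\mathbb R^n$ and $u,w,y$ have any finite dimensions. Throughout, we assume:

- $f,G_1,G_2,h$ are continuous, $f(0)=0$, and $d$ is a constant matrix.
- $f$ is homogeneous of degree $k$, and the columns of $G_1,G_2$ are homogeneous of degree $-r<0$.
- $m:=k+r>0$, and the components of $h$ are homogeneous of degree $m$.

In [4] it is further assumed that $r=\min_ir_i$, that $u$ is scalar, that the data are $C^1$ away from the origin, and that $h^Td=0$ and $d^Td>0$.

For $q\ge0$, let $\Sigma_q$ be (1) together with
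$$\dot\eta=v,\qquad \eta,v\in\mathbb R^q.$$
Its state is $(x,\eta)$ and its control is $(u,v)$. We give each $\eta_i$ the weight $r$, so $\Sigma_q$ satisfies the same three assumptions. A state feedback for $\Sigma_q$ is a compensator of order $q$ for $\Sigma=\Sigma_0$.

**Definition 2.** System (1) is *stabilizable* if some continuous feedback $u=\alpha(x)$ makes the origin of $\dot x=f+G_1\alpha$ locally asymptotically stable. It is *homogeneously*, or *$\lambda$-homogeneously*, *stabilizable* if $f+G_1\alpha$ can also be taken homogeneous, or $\lambda$-homogeneous, of degree $k$.

**Definition 3.** A function $W$ satisfies the *CLF condition* at $x$ if
$$L_{G_1}W(x)=0\ \Longrightarrow\ L_fW(x)<0.\tag{2}$$
A *$\lambda$-homogeneous CLF* is a positive definite function that is $\lambda$-homogeneous of positive degree, is $C^1$ away from the origin, and satisfies (2) at every $x\ne0$.

A positive power of such a CLF is again one, so its degree can be normalized to one.

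**Definition 4.** A closed-loop system is *ISS* if
$$|x(t)|\le\sigma(|x(0)|,t)+\pi\big(\|w\|_{L_\infty[0,t]}\big)$$
for some $\sigma\in KL$ and $\pi\in K$. It is *finite-gain $L_p$ stable* if $\|y\|_p\le\kappa_p\|w\|_p+c_p(x(0))$, with $\kappa_p$ constant and $c_p(0)=0$.

### 2.3 Converse Lyapunov theorems

**Lemma 2** ([11], [12]). Let $F$ be a continuous vector field on $\mathbb R^n$.

(i) If the origin is locally asymptotically stable, there is a smooth, positive definite, radially unbounded $U$ with $L_FU<0$ on a punctured neighborhood of the origin.

(ii) If every maximal solution meets the open unit ball, there is a smooth radially unbounded $U\ge0$ with $L_FU<0$ outside a compact set.

Part (i) is Kurzweil's theorem, with the Lyapunov function joined to $|x|^2$ by a cutoff. Part (ii) is the converse theorem for recurrence of Subbaraman and Teel. Finite escape is excluded in (ii), because a tail of an escaping solution would avoid the ball.

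The next lemma is a discrete form of Rosier's construction [13]; compare [10, Theorem 2].

**Lemma 3.** If (1) is $\lambda$-homogeneously stabilizable, then it has a $\lambda$-homogeneous CLF.

**Proof.** Apply Lemma 2(i) to $F=f+G_1\alpha$, and choose $c>0$ with $L_FU<0$ on $\{0<U\le c\}$. Choose $\varepsilon,c'>0$ with $\Delta_\varepsilon\mathcal A_\lambda\subset\{c'<U<c\}$. Set
$$W(x)=\sum_{j\in\mathbb Z}\lambda^j\chi\Big(1+\frac{U(\Delta_{\lambda^{-j}}x)-c'}{c-c'}\Big).$$
Near any $x\ne0$, the terms vanish for large $j$ and equal $\lambda^j$ for large $-j$. Hence $W$ is smooth and positive away from the origin, and it is $\lambda$-homogeneous of degree one. At $x\neq0$, every term has a nonpositive derivative along $F$, and at least one has a negative derivative. Thus $L_FW<0$, which implies (2). ∎

## 3. Inverse optimal gain assignment via discretely homogeneous feedback

### 3.1 Problem formulation

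We use the problem posed in [4].

**Definition 5.** The *inverse optimal gain assignment problem* for (1) is *solvable* if one can find

- continuous, positive definite, radially unbounded functions $E$ and $l$,
- symmetric positive definite weights $R_1(x)$ and $R_2(x)$,
- a function $\gamma_0\in K_\infty$ with $\gamma_0'\in K_\infty$, and
- a feedback $\alpha^*$, continuous away from the origin, with $\alpha^*(0)=0$,

such that, for every initial state, $u=\alpha^*(x)$ gives a finite minimum of
$$J(u)=\sup_w\ \limsup_{t}\Big[E(x(t))+\int_0^t\big(l+u^TR_1u+y^TR_2y-\gamma_0(|w|)\big)\,ds\Big].\tag{3}$$

The supremum runs over locally bounded disturbances and all corresponding maximal solutions. The upper limit is taken at the end of the interval of existence. A competing control law is only required to produce a solution, with locally integrable $u$, whenever $w$ is a continuous function of the state. All continuous feedbacks and all locally bounded open-loop controls qualify.

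The following example lies in the class of [4] but violates the hypothesis of its main theorem. For static feedback, this phenomenon goes back to [8].

**Example 1.** Let $z=(x_1,x_2)$, $z^\perp=(-x_2,x_1)$ and $A=(x_1x_3^2-x_2^3)^2$. Consider
$$\dot z=(|z|^6-64A)z+Az^\perp,\qquad \dot x_3=u.\tag{4}$$
Complete it to the form (1) by taking $G_2=I_3$ and $y=(|x|^6x,u)$. All weights equal one, $k=6$, and $r=1$.

*No continuous homogeneous compensator of any order stabilizes (4).* Suppose one does, with arbitrary positive weights on its state $\eta$. Write $\zeta=(x_3,\eta)$ and $\dot\zeta=\Phi(z,\zeta)$, and let $D$ be the diagonal matrix of the weights of $\zeta$. The field $\Phi(0,\cdot)$ is homogeneous and asymptotically stable. It therefore vanishes only at the origin, where its index is $\pm1$ [14].

Let $e(x_3)=(\cos\theta,\sin\theta)$, where $\theta\in[0,\pi/2)$ solves $\sin^3\theta=x_3^2\cos\theta$. Then $e$ is continuous and $A(e(x_3),x_3)=0$. For $t\in[0,1]$, put
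$$\Psi_t(\zeta)=\Phi(te(x_3),\zeta)-tD\zeta.$$
As $\varepsilon\to\infty$, we have $\varepsilon^{-6}\Delta_\varepsilon^{-1}\Psi_t(\Delta_\varepsilon\zeta)\to\Phi(0,\zeta)$, uniformly in $t$ and $|\zeta|=1$. By homotopy invariance of the degree, $\Psi_1$ has a zero $\zeta^*$. Then $\Delta_{\varepsilon(t)}(e(x_3^*),\zeta^*)$ is a closed-loop solution whenever $\varepsilon>0$ and $\dot\varepsilon=\varepsilon^7$. This contradicts stability.

*System (4) has an $e^{2\pi}$-homogeneous CLF.* Write $z=e^\rho(\cos\theta,\sin\theta)$. For an integer $N\ge1$, put
$$\varphi=N(\rho+64\theta),\qquad \psi(z)=|z|\sin\varphi,\qquad a=(\cos\theta\sin^2\varphi-\sin^3\theta)^2.$$
When $x_3=\psi(z)$,
$$\dot\rho=|z|^6(1-64a),\qquad\dot\theta=|z|^6a,\qquad\dot\varphi=N|z|^6.$$
The mean of $a$ over $\varphi$ is
$$\bar a=(\tfrac12\cos\theta-\sin^3\theta)^2+\tfrac18\cos^2\theta\ge\tfrac1{32}.$$
The second summand gives this bound when $|\cos\theta|\ge\frac12$, and the first gives it otherwise.

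The function $b(\theta,\varphi)=\int_0^\varphi(a-\bar a)\,d\varphi'$ is smooth and $2\pi$-periodic in both variables. For $Y=\rho+64b/N$ and $N$ large,
$$\dot Y=|z|^6\big(1-64\bar a+64a\,\partial_\theta b/N\big)<0.$$
Following the usual way of adding an integrator [15], set
$$W=e^{4Y}+\tfrac14x_3^4-\psi^3x_3+\tfrac34\psi^4.$$
The functions $e^{4Y}$, $\psi^3$ and $\psi^4$ are $e^{2\pi}$-homogeneous of degree at least three, so they extend as $C^1$ functions to $z=0$. The last three terms of $W$ have a nonnegative sum, which vanishes only when $x_3=\psi$. Hence $W$ is positive definite. If $x\ne0$ and $\partial W/\partial x_3=x_3^3-\psi^3=0$, then $z\ne0$ and $L_fW=4e^{4Y}\dot Y<0$.

### 3.2 Main results

A discretely homogeneous CLF need not be differentiable at the origin, so we first justify the chain rule. Lie derivatives are assigned the value zero at $x=0$.

**Proposition 1.** Let $V$ be continuous, $C^1$ away from the origin, and $\lambda$-homogeneous of degree $\mu\ge r$. Along any solution of (1) with locally integrable inputs, $V(x(t))$ is locally absolutely continuous and
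$$\dot V=L_fV+L_{G_1}Vu+L_{G_2}Vw\quad\text{almost everywhere}.$$

**Proof.** The Lie derivatives have degrees $\mu+k>0$ and $\mu-r\ge0$. By Lemma 1, the right side is locally integrable in time. On a compact time interval, apply the ordinary chain rule on each component of $\{t:x(t)\ne0\}$. Summing over the components and using $V(0)=0$ gives the integrated identity. ∎

The next theorem turns a CLF into an optimal controller. Its proof combines completion of squares, as in [2], with the domination argument familiar from the homogeneous case [4], [5].

**Theorem 1.** Suppose (1) has a $\lambda$-homogeneous CLF $W$, normalized to degree one. Let $R_1,R_2$ be any constant symmetric positive definite matrices. Put $R=R_1+d^TR_2d$ and
$$V=\kappa W^{k+2r},\qquad \alpha^*=-R^{-1}\big(\tfrac12(L_{G_1}V)^T+d^TR_2h\big),\qquad w^*=\frac{(L_{G_2}V)^T}{2\gamma^2},$$
$$l=-L_fV+\alpha^{*T}R\alpha^*-h^TR_2h-\gamma^2|w^*|^2.\tag{5}$$
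For every sufficiently large $\kappa$, and then every sufficiently large $\gamma$, the following hold.

(i) The feedback $\alpha^*$ is continuous on $\mathbb R^n$ and $\lambda$-homogeneous of degree $m$, and $l\ge c\Gamma^{2m}$ for some $c>0$. The feedback minimizes (3) with $E=V$ and $\gamma_0(s)=\gamma^2s^2$, and the minimum is $V(x(0))$.

(ii) The closed loop is ISS.

(iii) The closed loop is finite-gain $L_p$ stable for every $p\in[1,\infty]$.

**Proof.** (i) The functions $\alpha^*$ and $w^*$ have degree $m$, and $l$ has degree $2m$. All three are continuous at the origin by Lemma 1. Put $V_0=W^{k+2r}$ and
$$P=\tfrac14L_{G_1}V_0R^{-1}(L_{G_1}V_0)^T,\qquad Q=-L_fV_0+L_{G_1}V_0R^{-1}d^TR_2h.$$
Expanding (5) gives
$$l\ge\kappa(\kappa P+Q)-h^TR_2h-\frac{\kappa^2}{4\gamma^2}|L_{G_2}V_0|^2.$$
We have $P\ge0$, and by (2), $Q>0$ at every nonzero point where $P=0$. The open sets $\{\kappa P+Q>0\}$ therefore increase with $\kappa$ and cover $\mathcal A_\lambda$. By compactness, there is $c_0>0$ such that $\kappa P+Q\ge c_0$ on $\mathcal A_\lambda$ for all large $\kappa$. Taking first $\kappa$ and then $\gamma$ large makes $l$ positive on $\mathcal A_\lambda$. Lemma 1 gives $l\ge c\Gamma^{2m}$.

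Proposition 1 and (5) yield
$$\dot V+l+u^TR_1u+y^TR_2y-\gamma^2|w|^2=(u-\alpha^*)^TR(u-\alpha^*)-\gamma^2|w-w^*|^2.\tag{6}$$
The bracket in (3) thus equals $V(x(0))$ plus the integral of the right side of (6). For $u=\alpha^*$, it is at most $V(x(0))$ for every $w$. For any control law, the disturbance $w=w^*(x)$ makes it at least $V(x(0))$. This proves (i).

(ii) The pointwise identity (6) with $u=\alpha^*$ and $w=0$ gives $L_fV+L_{G_1}V\alpha^*\le-l$. By Lemma 1, there are $c_1,c_2>0$ such that, in closed loop and for $x\ne0$,
$$\dot W\le-W^{1-r}\big(c_1W^m-c_2|w|\big).\tag{7}$$
Thus $\dot W\le-\frac{c_1}2W^{1+k}$ whenever $x\neq0$ and $c_1W^m\ge2c_2|w|$. Let $\sigma(s_0,t)$ solve $\dot s=-\frac{c_1}2s^{1+k}$ from $s_0$, stopped at zero. Comparison gives
$$W(x(t))\le\max\Big\{\sigma(W(x(0)),t),\ \big(2c_2\|w\|_{L_\infty[0,t]}/c_1\big)^{1/m}\Big\}.\tag{8}$$
Since $W$ is comparable to $\Gamma$, this is ISS.

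(iii) Lemma 1 gives $|y|\le CW^m$, so (8) settles $p=\infty$. For $p<\infty$, we have $pm-k\ge r$. Proposition 1, (7) and Young's inequality give
$$\frac d{dt}W^{pm-k}\le-c_3W^{pm}+c_4|w|^p$$
for some $c_3,c_4>0$. Integration yields $\|y\|_p\le\kappa_p\|w\|_p+C_pW(x(0))^{m-k/p}$. ∎

**Remark 1.** A homogeneous stabilizer is $\lambda$-homogeneous for every $\lambda$. Lemma 3 and Theorem 1 therefore contain [4, Theorem 2], with a static controller. Example 1 shows that the inclusion is strict. Equation (5) is the HJI equation of the cost (3), and it holds here with weights chosen in advance.

We now turn to stabilizers with no symmetry. Every dilate of a Lyapunov function satisfies (2) on the corresponding dilated region. The sum in Lemma 3 no longer works, because different dilates require different controls.

Instead, we let a controller state $\eta$ select the dilate. Using a controller state as a scale is familiar from dynamic high-gain design [16]. The difficulty here is to ensure that only one dilate contributes to the gradient at any point where the derivative with respect to $\eta$ vanishes.

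**Lemma 4.** Let $U:\mathbb R^n\to[0,\infty)$ be smooth and radially unbounded. Suppose that either

(a) $U$ is positive definite and satisfies (2) on a punctured neighborhood of the origin, or

(b) $U$ satisfies (2) outside a compact set.

Then, for every sufficiently large $\lambda$, the system $\Sigma_1$ has a $\lambda$-homogeneous CLF that is smooth away from the origin.

**Proof.** Write $U_s(x)=U(\Delta_{1/s}x)$ for $s>0$. Homogeneity gives
$$L_fU_s(x)=s^k(L_fU)(\Delta_{1/s}x),\qquad L_{G_1}U_s(x)=s^{-r}(L_{G_1}U)(\Delta_{1/s}x).\tag{9}$$

*Step 1: Choose three separated shells.* For $c>U(0)$, put
$$S(c)=\{c\le U\le2c\},\qquad \underline\Gamma(c)=\min_{U\ge c}\Gamma,\qquad\overline\Gamma(c)=\max_{U\le2c}\Gamma.$$
The two bounds are positive and nondecreasing in $c$, and $\underline\Gamma(c)\le\Gamma\le\overline\Gamma(c)$ on $S(c)$. Both tend to infinity as $c\to\infty$. In case (a), both tend to zero as $c\to0$.

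We can therefore choose $U(0)<c_1<c_2<c_3$ such that $U$ satisfies (2) on $\{c_1\le U\le2c_3\}$ and
$$\overline\Gamma(c_1)<a:=\underline\Gamma(c_2),\qquad b:=\overline\Gamma(c_2)<\underline\Gamma(c_3).\tag{10}$$
In case (a), choose $c_3$ first and go downward. In case (b), choose $c_1$ first and go upward.

Put $\Gamma_-=\underline\Gamma(c_1)$ and $\Gamma_+=\overline\Gamma(c_3)$, so that $\Gamma_-\le a\le b\le\Gamma_+$. Fix any $L>\Gamma_+/\Gamma_-$, and let $\lambda=L^2$.

*Step 2: Build a function that varies only on sparse shells.* Define
$$\beta(x)=\sum_{j\in\mathbb Z}\lambda^{jr}\chi\big(U_{\lambda^j}(x)/c_2\big).$$
As in Lemma 3, $\beta$ is positive definite, smooth away from the origin, and $\lambda$-homogeneous of degree $r$. Moreover,
$$\nabla\beta=\sum_j\beta_j\nabla U_{\lambda^j},\tag{11}$$
where $\beta_j\ge0$ vanishes outside the set
$$S_j:=\Delta_{\lambda^j}S(c_2)\subset\{\lambda^ja\le\Gamma\le\lambda^jb\}.$$

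*Step 3: Move a shell from one scale to the next.* As $\eta$ runs through $[1,\lambda^r]$, let $(s(\eta),c(\eta))$ traverse the polygonal path
$$(1,c_1)\to(1,c_3)\to(L,c_3)\to(L,c_1)\to(\lambda,c_1).$$
Use a smooth parametrization that pauses at each vertex, including the endpoints. Extend it to all $\eta>0$ by
$$s(\lambda^r\eta)=\lambda s(\eta),\qquad c(\lambda^r\eta)=c(\eta).$$
The extension is smooth. Set $M(\eta)=\Delta_{s(\eta)}S(c(\eta))$. We claim that
$$M(\eta)\cap S_j\ne\emptyset\ \Longrightarrow\ s(\eta)=\lambda^j.\tag{12}$$

By scaling, it suffices to check the four segments. On the first, $s=1$ and $M(\eta)\subset\{\Gamma_-\le\Gamma\le\Gamma_+\}$. This set misses $S_j$ for $j\ne0$, since $\lambda>\Gamma_+/\Gamma_-$.

For the other three segments, note that $L\Gamma_->b$ and $L\Gamma_+<\lambda a$. Together with (10), this gives the following bounds on $M(\eta)$:

- On the second segment, $b\le sb<\Gamma\le L\Gamma_+<\lambda a$.
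- On the third, $b<L\Gamma_-\le\Gamma\le L\Gamma_+<\lambda a$.
- On the fourth, $b<L\Gamma_-\le\Gamma<sa\le\lambda a$.

The region $\{b<\Gamma<\lambda a\}$ meets no $S_j$. This proves (12).

*Step 4: Define the CLF.* For $(x,\eta)\ne0$, set
$$\vartheta(x,\eta)=\begin{cases}\chi\big(U_{s(\eta)}(x)/c(\eta)\big),&\eta>0,\\ 1,&\eta\le0.\end{cases}$$
For $\eta>0$, we have $\vartheta=1$ if $\Gamma(x)>s(\eta)\Gamma_+$, and $\vartheta=0$ if $\Gamma(x)<s(\eta)\Gamma_-$. The ratios $s(\eta)^r/\eta$ and $\beta/\Gamma^r$ are bounded above and away from zero. Hence there is $K>0$ such that, for $\eta>0$,
$$\beta(x)\ge K\eta\ \Rightarrow\ \vartheta=1,\qquad\qquad K\beta(x)\le2\eta\ \Rightarrow\ \vartheta=0.\tag{13}$$
The first implication shows that $\vartheta$ is smooth across $\{\eta=0,\ x\ne0\}$. It is therefore smooth everywhere away from the origin.

Choose $N>K\max\chi'$, and define
$$B(x,\eta)=K\beta(x)\,\chi\Big(2+\frac{\eta}{N\beta(x)}\Big)-\eta\quad(x\ne0),\qquad B(0,\eta)=-\eta.$$
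Then $B=K\beta-\eta$ for $\eta\ge0$, and $B=-\eta$ for $\eta\le-N\beta(x)$. Thus $B$ is smooth off the half-line $\{x=0,\eta\ge0\}$. On that region, $\partial_\eta B<0$ by the choice of $N$. Finally, let
$$W=(1-\vartheta)\eta+\vartheta B,\qquad W(0,0)=0.\tag{14}$$

By (13), $W=\eta$ near each point $(0,\eta)$ with $\eta>0$. So $W$ is smooth away from the origin. By construction it is $\lambda$-homogeneous of degree $r$.

For $\eta>0$, (13) gives
$$W=\eta+\vartheta\,(K\beta-2\eta)\ge\eta.$$
For $\eta<0$ we have $W=B\ge-\eta$, and $W(x,0)=K\beta(x)$. Hence $W$ is positive definite.

*Step 5: Verify the CLF condition for $\Sigma_1$.* Consider a nonzero point where the derivatives of $W$ along all control fields vanish:
$$\partial_\eta W=0,\qquad \frac{\partial W}{\partial x}G_1=0.$$
If $\vartheta$ equals $0$ or $1$ there, its gradient vanishes, because these are its extreme values. Then $\partial_\eta W$ equals $1$ or $\partial_\eta B<0$, which is impossible.

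Therefore $0<\vartheta<1$. It follows that $\eta>0$, that $x\in M(\eta)$, and that $\chi'(U_s(x)/c)>0$, where $s=s(\eta)$ and $c=c(\eta)$. Differentiating gives
$$\nabla_xW=\frac{K\beta-2\eta}{c}\,\chi'(U_s/c)\,\nabla U_s+K\vartheta\,\nabla\beta.$$
The first coefficient is positive by (13). By (11) and (12), $\nabla\beta(x)$ is a nonnegative multiple of the same vector $\nabla U_s(x)$. Thus $\nabla_xW$ is a positive multiple of $\nabla U_s(x)$, and in particular $L_{G_1}U_s(x)=0$.

Since $\Delta_{1/s}x\in S(c)\subset\{c_1\le U\le2c_3\}$, Step 1 and (9) give $L_fU_s(x)<0$. Hence $\frac{\partial W}{\partial x}f<0$, as required. ∎

We can now state the main result.

**Theorem 2.** Let (1) satisfy the three assumptions of Section 2.2, and let $q\ge0$. Consider the properties:

- $(\mathrm S_q)$: $\Sigma_q$ is stabilizable, that is, a continuous compensator of order $q$ locally asymptotically stabilizes (1) with $w\equiv0$.
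- $(\mathrm O_q)$: the inverse optimal gain assignment problem for $\Sigma_q$ is solvable.
- $(\mathrm D_q)$: $\Sigma_q$ has a discretely homogeneous CLF.

Then
$$(\mathrm D_q)\Longrightarrow\big[(\mathrm S_q)\text{ and }(\mathrm O_q)\big],\qquad\qquad\big[(\mathrm S_q)\text{ or }(\mathrm O_q)\big]\Longrightarrow(\mathrm D_{q+1}).$$

In particular, the problem is solvable by a compensator of finite order if and only if the disturbance-free system is locally stabilizable by a continuous compensator of finite order. Under $(\mathrm S_q)$, and for any constant weights $R_1,R_2>0$ on $(u,v)$ and $y$, a continuous compensator of order $q+1$ has all three properties of Theorem 1.

**Proof.** The first implication is Theorem 1 applied to $\Sigma_q$. For the second, recall that $\Sigma_q$ has the form (1). We may therefore take $q=0$.

Suppose $(\mathrm S_0)$ holds. Lemma 2(i) gives $U$ with $L_fU+L_{G_1}U\alpha<0$ on a punctured neighborhood of the origin. Case (a) of Lemma 4 yields $(\mathrm D_1)$.

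Suppose $(\mathrm O_0)$ holds with the feedback $\alpha^*$. The field
$$F(x)=f(x)+\chi(2|x|)\,G_1(x)\alpha^*(x)$$
is continuous. Assume that one of its maximal solutions avoids the open unit ball. It is then a maximal solution of (1) with $u=\alpha^*(x)$ and $w=0$.

Finiteness of (3) bounds $E(x(t))$, so this solution is bounded and exists for all $t\ge0$. But $l$ has a positive lower bound on $\{|x|\ge1\}$, so the cost is infinite. This contradiction shows that Lemma 2(ii) applies to $F$. The resulting $U$ satisfies (2) outside a compact set, and case (b) of Lemma 4 yields $(\mathrm D_1)$.

The remaining assertions follow by combining the two implications with Theorem 1. ∎

**Remark 2.** The original stabilizer may converge arbitrarily slowly. By (7), the compensator of order $q+1$ gives, for $w=0$, global finite-time convergence if $k<0$ and exponential decay of $W$ if $k=0$.

**Remark 3.** Theorem 2 also applies to homogeneous approximations. Let $\hat f,\hat G_1$ be continuous, with $\hat f(0)=0$. Suppose that, uniformly on compact sets as $\varepsilon\to0$,
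$$\varepsilon^{-k}\Delta_\varepsilon^{-1}\hat f(\Delta_\varepsilon x)\to f(x),\qquad \varepsilon^{r}\Delta_\varepsilon^{-1}\hat G_1(\Delta_\varepsilon x)\to G_1(x).$$
Assume $(\mathrm S_q)$ for (1). The strict decrease (7), with $w=0$, persists under small uniform perturbations on the compact annulus $\mathcal A_\lambda$ of $\Sigma_{q+1}$. Rescaling by $\varepsilon=\lambda^{-j}$ gives strict decrease on a punctured neighborhood of the origin. The same compensator of order $q+1$ therefore locally stabilizes $\dot x=\hat f+\hat G_1u$, even if (1) has no homogeneous stabilizer.

We end this section by showing that, under the assumptions of Theorem 2, $(\mathrm S_0)$ does not imply $(\mathrm O_0)$.

**Example 2.** We construct a system (1) with $n=14$, unit weights, $k=0$ and $r=\frac12$. It has a continuous, globally stabilizing static feedback. Yet no static feedback that is continuous away from the origin makes it ISS or gives a finite cost (3) at every initial state. The construction forces a stabilizer to oscillate increasingly fast at large scales.

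*Step 1: A constraint on signals.* Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the distance to $0$ in $\mathbb T$. Let $Z\subset\mathbb T^2\times\mathbb T^3\times[0,1]$ be the compact set of triples $(\sigma,\tau,a)$ that violate at least one of the following rules:

1. If $a=0$, then $\|\tau_1-3\sigma_1\|<0.1$ and $\|\tau_2-\sigma_2\|<0.1$.
2. If $a=1$, then $\|\tau_1-\sigma_1\|<0.1$ and $\|\tau_2-5\sigma_2\|<0.1$.
3. If $\tau_3=a$ in $\mathbb T$, then $\|\sigma_1\|<0.1$ and $\|\sigma_2\|<0.1$.
4. If $\tau_3=a+\frac12$ in $\mathbb T$, then $\|\sigma_1-\frac12\|<0.1$ or $\|\sigma_2-\frac12\|<0.1$.

Call continuous signals $\sigma:\mathbb R\to\mathbb R^2$ and $\tau:\mathbb R\to\mathbb R^3$ *compatible at $\rho$* if $(\sigma(\rho-a),\tau(\rho),a)\notin Z$ for every $a\in[0,1]$. The signals
$$\sigma_1^\circ=\tfrac12\,3^{1/2-\rho}\sin^2\pi\rho,\qquad\sigma_2^\circ=\tfrac12\,5^{\rho-1/2}\sin^2\pi\rho,\qquad\tau^\circ=(3\sigma_1^\circ,\sigma_2^\circ,\rho)$$
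are compatible everywhere. Rules 1 and 2 hold with zero error. Both $\sigma_i^\circ$ vanish at the integers, and at each half-integer at least one equals $\frac12$ in $\mathbb T$.

Now take any continuous signals and any integer $j\ge1$. We claim that there are an integer $j'\ge j$, heights $\rho_1,\rho_2\in[j-1,j']$, and $a\in[0,1]$ such that, with $e=\rho_2-\rho_1-a$,
$$(\sigma(\rho_1),\tau(\rho_2),a)\in Z,\qquad\text{and either } e=0,\ \text{ or }\ a=0\text{ and }|e|\le4^{-j'}.\tag{15}$$
Moreover, $j'$ depends only on $j$ and on a bound for $|\sigma_1|$ on $[j-1,j]$.

If compatibility fails somewhere in $[j,j']$, then (15) holds with $e=0$. So assume compatibility on $[j,j']$, with $j'$ to be fixed below. Let $o_i(\nu)$ be the oscillation of $\sigma_i$ on $[\nu-1,\nu]$.

By rules 1 and 2 and continuity, each of $\sigma_1(\rho-1)-3\sigma_1(\rho)$ and $\sigma_2(\rho)-5\sigma_2(\rho-1)$ stays within $0.2$ of a fixed integer. For integers $j\le\nu<j'$, this gives
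$$o_1(\nu+1)-0.2\le\tfrac13\big(o_1(\nu)-0.2\big),\qquad o_2(\nu+1)-0.1\ge5\big(o_2(\nu)-0.1\big).$$
Rules 3 and 4 give $\max\{o_1(\nu),o_2(\nu)\}>0.3$ for $j\le\nu\le j'$.

The first recursion determines, from the assumed bound, an index $\nu_1\ge j$ at which $o_1\le0.3$. Fix $j'\ge\nu_1$ with $0.2\cdot5^{j'-\nu_1}\ge4^{j'}$. Then $o_2(\nu_1)>0.3$, so $o_2(j')\ge4^{j'}$. Some subinterval of $[j'-1,j']$ of length $4^{-j'}$ therefore contains points with $\sigma_2(\rho_1)-\sigma_2(\rho_2)=\frac12$. Since $\|\tau_2(\rho_2)-\sigma_2(\rho_2)\|<0.1$, the triple $(\sigma(\rho_1),\tau(\rho_2),0)$ violates rule 1. This proves (15).

*Step 2: The system.* Let $\xi$ be the last coordinate on the unit sphere $S^{13}$. Embed $(\mathbb R/4\mathbb Z)\times\mathbb R^4\times\mathbb R^6\times\mathbb R$ smoothly as an open subset of the equator $\{\xi=0\}$, and call its first coordinate $\varphi$. Let $\iota$ denote the standard embeddings $\mathbb T^2\to\mathbb R^4$ and $\mathbb T^3\to\mathbb R^6$.

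For $\varphi\in[i-1,i]$, put $s=\chi(\varphi-i+2)$ and $s'=ds/d\varphi$. Let $\mathcal K$ be the compact union of the curves below, and define a function $b$ on it by the last column.

| Stage | $\varphi$ | Curve | Parameters | $b$ |
|---|---|---|---|---|
| 1 | $[0,1]$ | $(\varphi,\iota\sigma,0,0)$ | $\sigma\in\mathbb T^2$ | $0$ |
| 2 | $[1,2]$ | $(\varphi,(1-s)\iota\sigma,s\,\iota\tau,s(1-s)a)$ | $(\sigma,\tau,a)\in Z$ | $s'a$ |
| 3 | $[2,3]$ | $(\varphi,0,\iota\tau,0)$ | $\tau\in\mathbb T^3$ | $0$ |
| 4 | $[3,4]$ | $(\varphi,s\,\iota(0),(1-s)\iota(0),s(1-s)a)$ | $a\in[0,1]$ | $-s'a$ |

Let $F_0$ be the velocity of these curves with respect to $\varphi$. Put $g_i=s'\partial/\partial\sigma_i$ on stage 1 for $i=1,2$, and $g_{2+i}=s'\partial/\partial\tau_i$ on stage 3 for $i=1,2,3$. Set each $g_i$ to zero on the other stages.

These fields and $b$ are well defined and continuous on $\mathcal K$. Indeed, inside a stage the point determines the parameters continuously, and $s'\to0$ at the ends of each stage.

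By Tietze's theorem, extend $F_0,g_1,\dots,g_5$ to continuous tangent fields on the equator, and then to fields on $S^{13}$ tangent to the level sets of $\xi$. Extend $b$ continuously so that $b=-1$ on $\{|\xi|\ge\frac12\}$. Put
$$g_6(\theta)=-\omega(\operatorname{dist}(\theta,\mathcal K))\,\nabla\xi(\theta).$$
Here $\nabla\xi$ is the spherical gradient, and $\omega$ is a continuous nondecreasing function with $\omega(0)=0$, to be chosen in Step 3.

In the coordinates $x=16^\rho\theta$, the system is
$$\dot\theta=F_0(\theta)+4^{-\rho}\sum_{i=1}^6g_i(\theta)u_i,\qquad\dot\rho=b(\theta)+4^{-\rho}w,\qquad y=|x|^{1/2}.\tag{16}$$
In Cartesian coordinates, its drift scales like $|x|$ and its input fields scale like $|x|^{1/2}$. It therefore satisfies the assumptions of Section 2.2.

*Step 3: A global stabilizer.* Let $w=0$, $C=\max|b|$ and $\Lambda(\rho)=|\rho|+1+10C$. Take
$$u=4^\rho\big(\sigma^\circ(\rho),-\tau^\circ(\rho),\Lambda(\rho)\big).$$
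This tends to zero as $\rho\to-\infty$, so it is continuous on $\mathbb R^{14}$. The closed loop has the form
$$\dot\theta=F_1(\theta,\rho)+\Lambda g_6,\qquad\dot\rho=b,$$
where $F_1$ does not depend on $\omega$.

No solution of $(\dot\theta,\dot\rho)=(F_1,b)$ keeps $\theta$ in $\mathcal K$ for a time $8$. Such a solution would pass from stage 4 through stages 1, 2 and 3 and into stage 4 again. It would enter stage 1 at $\sigma=0$ and at some height $\rho$, and leave it at $\sigma^\circ(\rho)$. The parameters are constant along stage 2, so it would reach some $\tau$ at height $\rho+a$, with $(\sigma^\circ(\rho),\tau,a)\in Z$. To enter stage 4 it needs $\tau-\tau^\circ(\rho+a)=0$. This contradicts compatibility.

By the Arzelà–Ascoli theorem, for each $j\ge1$ there is therefore $\epsilon_j>0$ such that no absolutely continuous curve on $[0,8]$ with $|\rho|\le j$ and $\dot\rho=b(\theta)$ satisfies both
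$$\int_0^8|\dot\theta-F_1|\,dt\le3\epsilon_j,\qquad\operatorname{meas}\{t:\operatorname{dist}(\theta,\mathcal K)\ge\epsilon_j\}\le3\epsilon_j.\tag{17}$$
Otherwise, a limit of such curves would be a solution of the kind just excluded. Take $\epsilon_j$ strictly decreasing to zero, and choose $\omega$ with $\omega(\epsilon_j)=1/j$.

In closed loop, $\dot\xi=-\Lambda\omega\,(1-\xi^2)\le0$. Suppose $|\xi|\le\frac12$ on a time interval of length $10$. Let $j$ be the least positive integer bounding $|\rho|$ there. Then $\Lambda\ge j$, so $\Lambda\omega\ge1$ whenever $\operatorname{dist}(\theta,\mathcal K)\ge\epsilon_j$.

Since $\operatorname{dist}(\theta,\mathcal K)\ge|\xi|$, the time spent with $|\xi|>\epsilon_j$ is at most $4/3$. By monotonicity, $|\xi|\le\epsilon_j$ on a subinterval of length $8$. On that subinterval $\int\Lambda\omega\,dt\le\frac83\epsilon_j$, which implies both inequalities in (17). This is a contradiction.

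Hence $\dot\rho=-1$ outside a single time interval of length at most $10$, and
$$\rho(t)\le\rho(0)-t+10(C+1).$$
No solution leaves the origin, because $|\dot\rho|\le C$. The closed loop is globally exponentially stable.

*Step 4: Failure of every static design.* First let $u=\alpha(x)$ be smooth away from the origin. Let $\sigma(\rho)\in\mathbb R^2$ be the lifted endpoint of the solution within stage 1, at height $\rho$, that starts at $\sigma=0$. Let $\tau(\rho)\in\mathbb R^3$ be the lifted initial point of the solution within stage 3 that ends at $\tau=0$. In both stages take $w=0$.

The equations within these stages are smooth, so both signals are continuous. A bound for $\sigma_1$ on $[j-1,j]$ depends only on $j$ and on a bound for $\alpha$ on the corresponding annulus.

Apply (15), and traverse the stages as follows:

- stage 1 at height $\rho_1$, starting from $\sigma=0$;
- stage 2 with parameters $(\sigma(\rho_1),\tau(\rho_2),a)$ and $w=4^\rho e$;
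- stage 3 at height $\rho_2$;
- stage 4 with parameter $a$ and $w=-4^\rho e$.

The control fields vanish on stages 2 and 4. We obtain a solution of (16) of period $4$, with $|w|\le1$ and $j-1\le\rho\le j'$.

If $\alpha$ is only continuous away from the origin, approximate it there locally uniformly by smooth feedbacks. One $j'$ serves for all the approximations. Along a subsequence, the periodic solutions converge uniformly and the disturbances converge weakly-$*$. Since (16) is affine in $w$, the limit is a periodic solution for $\alpha$ with the same bounds.

As $j$ is arbitrary, disturbances bounded by one sustain periodic solutions arbitrarily far from the origin. The closed loop is not ISS. For large $j$, we also have $l\ge\gamma_0(1)+1$ along these solutions, so (3) is infinite. Thus $(\mathrm O_0)$ fails, while $(\mathrm O_1)$ holds by Theorem 2.

**Remark 4.** Example 2 has several inputs and relies on branching solutions. It shows that the order $q+1$ cannot be lowered for the class in Section 2.2 as a whole. We make no such claim for the smaller class in [4]. Also, Theorems 1 and 2 give finite gains but do not assert that these gains are the smallest achievable.

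## 4. Conclusion

For the homogeneous systems of Section 2.2, inverse optimal gain assignment with an output penalty is solvable by dynamic feedback exactly when the disturbance-free system is locally stabilizable by continuous dynamic feedback. One additional integrator converts any such stabilizer into a global, discretely homogeneous design with prescribed constant weights, ISS, and finite $L_p$ gains. When a homogeneous or discretely homogeneous static stabilizer exists, the design remains static.
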